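\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qd}{\mathcal{Q}^{\delta}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\IF}{\mathrm{IF}}
\allowdisplaybreaks

\title{{\Large A Short Proof of Uniform Inference for High-Dimensional Unconditional Quantile Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the bootstrap confidence bands of \citet{SUZ} for unconditional quantile partial effects have asymptotically exact coverage. A finite grid, a conditioning argument and a Taylor expansion replace the entropy bounds for the estimated nuisance functions. One lemma about finite maxima then delivers both of their theorems. The proof does not use their hypothesis on the standard errors or the second half of their rate conditions. We list the regularity conditions that the printed assumptions leave implicit, and show that the main theorem fails without one of them.
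\begin{description}
\item[Keywords:] debiased machine learning, multiplier bootstrap, uniform confidence band
\end{description}
\end{abstract}

\section{Introduction}

The unconditional quantile partial effect (UQPE) of \citet{FFL} describes how a quantile of an outcome responds when one regressor is shifted slightly for the whole population. Its interpretation often rests on a long list of controls. \citet[hereafter SUZ]{SUZ} accommodate such a list with a doubly robust score, two Lasso first stages and a multiplier bootstrap. Their main result, Theorem 2, states that the resulting band for the UQPE curve has asymptotically exact coverage. Their Theorem 1 is the companion result for the numerator of the UQPE.

The difficulty is that one sample serves both to fit the nuisance functions and to average the score, at a continuum of estimated thresholds. SUZ place each fitted function in a class of controlled entropy, which requires a new complexity bound for the Lasso Riesz representer. They then derive linear expansions and apply the strong approximation theory of \citet{CCKa,CCKb}.

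We show that neither the entropy bounds nor the approximation of whole processes is needed. The proof rests on four observations.
\begin{enumerate}
\item The estimators depend on a threshold $q$ only through the indicators $1\{Y_i\le q\}$. A fixed grid of $N^3+1$ thresholds produces every such pattern, so uniformity in $q$ is a union bound.
\item The Riesz representer is fitted without the outcomes. Given the regressors it is a fixed vector of weights, and its complexity is irrelevant.
\item After a Taylor expansion of the logistic fit, the remaining overfitting term is a linear combination of fixed functions. Each has mean zero by integration by parts.
\item The rate condition makes the first-stage remainder smaller than the sampling error by a power of $N$. Logarithms can be ignored, and the accuracy of the standard errors follows from the same expansion.
\end{enumerate}
The core of the proof is Proposition \ref{prop:main}. We use no lemma of SUZ, and we prove the Lasso rates as well. Beyond textbook inequalities, the only imported results are the Gaussian approximation and anti-concentration bounds for the maximum of a finite vector, stated in Appendix \ref{app:proofs}.

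Several ingredients have precedents. The closest is \citet{HW}, who combine a Taylor expansion with an $\ell_1$--$\ell_\infty$ bound for a single average partial effect, using a pilot estimator from an independent sample. Conditioning on weights that do not involve the outcomes is used by \citet{AIW}. Linear Lasso first stages without cross-fitting are treated by \citet{CNNSS}, and the Riesz Lasso is due to \citet{CNS}. Our Lasso arguments are condensed from \citet{vdG}, \citet{BRT}, \citet{BC} and \citet{BCFH}. In recent work on related problems, \citet{KS} study a different UQPE estimator in fixed dimension, and \citet{CC} study debiasing without cross-fitting under multiway dependence.

\medskip\noindent\textbf{Notations.}
The data $(Y_i,X_i)$, $i\le N$, are i.i.d.\ with a law $P$ that may depend on $N$. The positive constants $c,C$, and all bounds in the assumptions, do not depend on $N$. We write $a\lesssim b$ for $a\le Cb$, and $\partial$ for $\partial/\partial x_1$. For a function $g$, $Pg$ and $P_Ng$ are its population and sample means, $\|g\|_P$ and $\|g\|_N$ are the corresponding $L^2$ norms, and $\|g\|_\infty$ is its supremum norm on the support. For a vector, $\|v\|_0$ is the size of its support $\Supp(v)$. The logistic and normal distribution functions are $\Lambda$ and $\Phi$.

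\section{The Score, the Estimators, and the Bands}\label{sec:procedure}

This section recalls the procedure of SUZ, which we leave unchanged.

\subsection{Score}
Let $f$ be the density of $Y$ and $q_\tau$ its $\tau$-quantile, where $\tau$ ranges over a closed interval $\Upsilon\subset(0,1)$. Put $m_0(x,q)=F_{Y|X=x}(q)$, $m_1=\partial m_0$ and $\omega=\partial\log f_{X_1|X_{-1}}$. Define
\[
I_q=1\{Y\le q\},\qquad e_q=I_q-m_0(X,q),\qquad \varphi_q=m_1(X,q)-\omega(X)e_q,
\]
and $\vartheta(q)=P\varphi_q=\E m_1(X,q)$. The targets are
\[
\theta(\tau)=\vartheta(q_\tau)\qquad\text{and}\qquad UQPE(\tau)=-\theta(\tau)/f(q_\tau).
\]
The second formula is the identification result of \citet[Corollary 1]{FFL}.

\subsection{Estimation}
Let $b(x)$ and $h(x)$ be dictionaries of dimensions $p_b,p_h\ge2$, differentiable in $x_1$. Let $\mathcal L_q(\beta)=P_N[\log(1+e^{b^\top\beta})-I_qb^\top\beta]$. The logistic Lasso $\tilde\beta_q$ minimizes
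\[
\mathcal L_q(\beta)+\frac{\lambda_L}{N}\sum_j\psi_{qj}|\beta_j|,\qquad
\lambda_L=1.1\sqrt N\,\Phi^{-1}\Big(1-\frac{0.1}{(p_b\vee N)\log N}\Big).
\]
The loadings start at $\psi_{qj}^2=P_N[I_qb_j^2]$. A fixed number of times, they are updated to $\psi_{qj}^2=P_N[(I_q-\Lambda(b^\top\tilde\beta_q))^2b_j^2]$ and the Lasso is refitted. The post-Lasso estimator $\hat\beta_q$ minimizes $\mathcal L_q$ over vectors supported in $\Supp(\tilde\beta_q)\cup S_1$, where $S_1$ is a given set. Put $\hat m_0(\cdot,q)=\Lambda(b^\top\hat\beta_q)$ and $\hat m_1=\partial\hat m_0$.

Next, $\hat\omega=h^\top\hat\rho$, where $\hat\rho$ minimizes
\[
P_N[(h^\top\rho)^2+2\,\partial h^\top\rho]+\lambda_R\|\rho\|_1 .
\]
Ties in any minimization are broken by a fixed rule that depends only on the objective. With $\hat q_\tau$ the sample quantile, define
\[
\hat\varphi_q=\hat m_1(X,q)-\hat\omega(X)\{I_q-\hat m_0(X,q)\},\qquad
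k_q=\frac1{h_1}K_1\Big(\frac{Y-q}{h_1}\Big),
\]
\[
\hat\theta(\tau)=P_N\hat\varphi_{\hat q_\tau},\qquad
\widehat{UQPE}(\tau)=-\hat\theta(\tau)/P_Nk_{\hat q_\tau}.
\]

\subsection{Bootstrap}\label{sec:boot}
Let $\eta_1,\dots,\eta_N$ be independent standard normal variables, independent of the data, with mean $\bar\eta$. Write $\PP^*$ for probability given the data, and put
\[
\G g=\sqrt N(P_N-P)g,\qquad \G^*g=\frac1{\sqrt N}\sum_i\eta_i\{g(Y_i,X_i)-P_Ng\}.
\]
The bootstrap quantile $\hat q^*_\tau$ is the order statistic of rank $\lfloor1+N\tau+\sum_i\eta_i(\tau-1\{Y_i\le\hat q_\tau\})\rfloor$. To obtain $\hat\theta^*$ and $\widehat{UQPE}^*$, replace $\hat q_\tau$ by $\hat q_\tau^*$ and the two averages in the last display of the preceding subsection by
\begin{equation}\label{eq:weighted}
\frac{\sum_i(1+\eta_i)g(Y_i,X_i)}{\sum_i(1+\eta_i)}=P_Ng+\frac{\G^*g}{\sqrt N(1+\bar\eta)} .
\end{equation}
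The nuisance functions are not refitted.

For either estimator, let $T^*(\tau)$ be the bootstrap estimate minus the estimate. Let $\hat\sigma(\tau)$ be the interquartile range of $T^*(\tau)$ under $\PP^*$, divided by $\Phi^{-1}(0.75)-\Phi^{-1}(0.25)$. Let $\hat c$ be the $(1-\alpha)$-quantile of $\sup_\tau|T^*(\tau)|/\hat\sigma(\tau)$ under $\PP^*$. The band is the estimate plus or minus $\hat c\,\hat\sigma(\tau)$. We denote it by $CB^\theta_\Upsilon$ for $\theta$ and by $CB_\Upsilon$ for the UQPE.

\section{Asymptotic Theory}\label{sec:theory}

Assumptions \ref{a:model}--\ref{a:riesz} collect the parts of Assumptions 1--3 of SUZ that we use. Let $\Qd$ be the closed $\delta$-enlargement of $\{q_\tau:\tau\in\Upsilon\}$ for a small fixed $\delta>0$. Conditions involving $q$ hold uniformly on $\Qd$.

\begin{assumption}\label{a:model}
\begin{enumerate}
\item[]
\item The conditional density of $X_1$ given $X_{-1}$ is continuously differentiable and vanishes on the boundary of its support. Moreover, $P|\omega|^{2+d}\le C$ for some $0<d<\infty$.
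\item The function $m_1$ and the $q$-derivatives of $m_0$ and $m_1$ are bounded.
\item On $\Qd$, $f\ge c$ and $f$ has two bounded derivatives.
\end{enumerate}
\end{assumption}

For the logistic model, let $r_q=m_0(\cdot,q)-\Lambda(b^\top\beta_q)$, $L=\log(p_b\vee N)$ and $\zeta_N=\max_j(\|b_j\|_\infty\vee\|\partial b_j\|_\infty)$.

\begin{assumption}\label{a:logit}
\begin{enumerate}
\item[]
\item $\max_j(\|b_j\|_P+\|\partial b_j\|_P)\le C$ and $\|\partial b^\top\beta_q\|_\infty\le C$.
\item With probability tending to one, $c\|v\|_2\le\|b^\top v\|_N\le C\|v\|_2$ and $\|\partial b^\top v\|_N\le C\|v\|_2$ whenever $\|v\|_0\le m_N$.
\item $\|\beta_q\|_0\le s_b$, where $1\le s_b=o(m_N)$ and $\zeta_Ns_b\sqrt{L/N}\to0$.
\item $\|\partial r_q\|_P\lesssim\sqrt{s_bL/N}$ and $\|\partial r_q\|_\infty\to0$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:riesz}
\begin{enumerate}
\item[]
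\item $\max_j\|h_j\|_\infty\le C$, $\max_j|\G\,\partial h_j|=O_P(\sqrt{\log p_h})$ and $p_h\le CN^C$.
\item Let $s_h=C(N/\log p_h)^{1/(1+2\xi)}$ with $\xi\ge1/2$. Some $\bar\rho$ with $\|\bar\rho\|_0\le s_h$ satisfies $\|\omega-h^\top\bar\rho\|_P\lesssim s_h^{-\xi}$ and $\|\omega-h^\top\bar\rho\|_\infty\to0$.
\item For some $m_N'$ with $s_h=o(m_N')$, and with probability tending to one, $\|h^\top v\|_P$ and $\|h^\top v\|_N$ lie between $c\|v\|_2$ and $C\|v\|_2$ whenever $\|v\|_0\le m_N'$.
\item $\sqrt{\log(p_h)/N}=o(\lambda_R)$, and $\lambda_R=o(N^{\kappa-1/2})$ for every $\kappa>0$.
\end{enumerate}
\end{assumption}

The next conditions are not printed in SUZ.

\begin{assumption}\label{a:tacit}
(i) $\|r_q\|_P\lesssim\sqrt{s_bL/N}$ and $\|r_q\|_\infty\to0$. (ii) $c\le m_0\le1-c$. (iii) $|S_1|\lesssim s_b$.
\end{assumption}

The printed approximation condition bounds $\partial r_q$ but not $r_q$. The rate that SUZ state for $\hat m_0$ requires a bound on $r_q$, and Appendix \ref{app:example} shows that their Theorem 2 is false without one. We therefore read their condition as covering both, which is part (i). Part (ii) gives the likelihood its curvature. Conditions of both kinds belong to the logistic Lasso theory of \citet[Section 6]{BCFH}, on which the first stage of SUZ is built. Part (iii) keeps the post-Lasso fit sparse. Finally, SUZ write $\log p_b$ where we write $L$. The latter is the logarithm in their penalty, and the two have the same order whenever $p_b$ is at least a power of $N$.

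Both theorems restrict the growth of
\[
A_N=s_b\log p_b+s_h\log p_h .
\]

\subsection{Band for the Numerator}

\begin{theorem}\label{thm:theta}
Let Assumptions \ref{a:model}--\ref{a:tacit} hold, and let $A_N^2=o(N^{d/(2+d)})$. Suppose that $\vartheta'$ is equicontinuous on $\Qd$ and $P\omega^2\ge c$. Then
\[
\PP\big(\{\theta(\tau):\tau\in\Upsilon\}\in CB^\theta_\Upsilon\big)\to1-\alpha .
\]
\end{theorem}

The rate condition is the first half of Assumption 4 of SUZ. The last two hypotheses are not printed there. Equicontinuity is the uniform version of the differentiability in Assumption \ref{a:model}.2, and it permits linearization at all $\tau$ at once. The bound on $P\omega^2$ keeps the studentization nondegenerate. It is automatic when $x_1$ is an element of $b$, since then $P[\omega x_1]=-1$.

\subsection{Band for the UQPE}

Let $\IF(\tau)=\theta(\tau)f(q_\tau)^{-2}k_{q_\tau}$.

\begin{theorem}\label{thm:uqpe}
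Let Assumptions \ref{a:model}--\ref{a:tacit} hold. Let $K_1$ be a symmetric, compactly supported kernel of bounded variation, and let $h_1=c_1N^{-H}$ with $1/5<H<1/2$. Suppose that $h_1\mathrm{Var}(\IF(\tau))\ge c$ on $\Upsilon$ and $\log(N)h_1A_N^2=o(N^{d/(2+d)})$. Then
\[
\PP\big(\{UQPE(\tau):\tau\in\Upsilon\}\in CB_\Upsilon\big)\to1-\alpha .
\]
\end{theorem}

The range of $H$ is Assumption 5 of SUZ combined with their undersmoothing condition. The rate condition is the first half of their Assumption 6. They do not specify the regularity of $K_1$. Bounded variation admits all the usual compactly supported kernels, including the uniform one.

Neither theorem assumes anything about $\hat\sigma$, and neither uses the conditions of SUZ on their sequence $\pi_N$. We also do without their lower eigenvalue bound for $\partial b$ and their bound on the unrestricted eigenvalues of the Gram matrices of $h$.

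\section{Conclusion}

The bands of SUZ can be justified by inequalities for finitely many averages. The only information needed about the fitted Riesz representer is its in-sample error and the fact that it ignores the outcomes. Any other estimator with these two properties can therefore be used without cross-fitting.

\appendix
\section{Preliminaries}\label{app:prelim}

An event holds \emph{with high probability} if, with probability tending to one, its $\PP^*$-probability is at least $1-C/N$. For an event determined by the data, this just means probability tending to one. Adapting the notation of \citet{EKY}, write $R\prec a$ if, for every $\kappa>0$, $|R|\le N^\kappa a$ with high probability. For indexed quantities the inequality must hold at all indices simultaneously. Write $R\approx R'$ if $R-R'\prec N^{-\kappa}$ for some $\kappa>0$.

Put
\[
\gamma=\frac1{2+d}\in(0,\tfrac12),\qquad \nu^2=\frac{s_bL+s_h}{N},\qquad Dg=\partial g+\omega g .
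\]
The assumptions give $N^{-1/2}\le\nu\to0$. Since $P_N|\omega|^{2+d}=O_P(1)$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\|\omega g\|_N\prec\|g\|_\infty^{2\gamma}\|g\|_N^{1-2\gamma},\qquad
\|\omega g\|_P\lesssim\|g\|_\infty^{2\gamma}\|g\|_P^{1-2\gamma}.
\end{equation}
If $g(X)$ is bounded and has an integrable derivative in $x_1$, then
\begin{equation}\label{eq:ibp}
P\,Dg=0 .
\end{equation}
Indeed, on each interval where $f_{X_1|X_{-1}}>0$, the function $f_{X_1|X_{-1}}Dg$ is the derivative of $f_{X_1|X_{-1}}g$, which vanishes at the ends.

We use Bernstein's inequality in the following form. An average of $N$ independent centered variables, bounded by $B$ and with average variance at most $\sigma^2$, exceeds $\sigma\sqrt{2x/N}+Bx/N$ in absolute value with probability at most $2e^{-x}$. For unbounded variables we use a variant of an inequality of \citet{Delyon}.

\begin{lemma}\label{lem:max}
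Let $Z_{ij}$, $i\le N$, $j\le J$, be centered and independent across $i$. Put $V_j^2=N^{-1}\sum_i(Z_{ij}^2+\E Z_{ij}^2)$. For positive constants $a_j$ and $x$, with probability at least $1-2Je^{-x}$,
\[
\Big|N^{-1/2}\sum_iZ_{ij}\Big|\le2a_j\sqrt x\quad\text{for every $j$ with $V_j\le a_j$.}
\]
\end{lemma}

\begin{proof}
For all real $z$, $e^{z-z^2}\le1+z+z^2$. For $z\ge-1/2$ this follows from $\log(1+z)\ge z-z^2$, and for $z<-1/2$ the two sides are separated by $3/4$. Hence $\E\exp(tN^{-1/2}\sum_iZ_{ij}-t^2V_j^2)\le1$. Take $t=\pm\sqrt x/a_j$, and apply Markov's inequality and a union bound.
\end{proof}

In particular, for $J$ nonrandom functions,
\begin{equation}\label{eq:max}
\|g_j\|_N+\|g_j\|_P\prec a_j\quad\Longrightarrow\quad \G g_j\prec a_j\sqrt{\log(J\vee N)} .
\end{equation}
Given the data, $\G^*g$ is centered normal with variance at most $\|g\|_N^2$. So for at most $N^C$ functions, which may depend on the data,
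\begin{equation}\label{eq:maxstar}
\G^*g_j\prec\|g_j\|_N .
\end{equation}
Likewise $\max_i|\eta_i|\prec1$ and $\bar\eta\prec N^{-1/2}$.

\medskip\noindent\textbf{The grid.}
By Assumption \ref{a:model}, $\Qd$ is an interval of bounded length on which $f$ is bounded. Cut it into $N^3$ equal closed cells, and let $\mathcal G$ be the set of their endpoints. Some cell contains two observations with probability $O(N^2\cdot N^3\cdot N^{-6})=o(1)$. We discard this event.

For each $q\in\Qd$, one endpoint $q'$ of its cell then satisfies $I_{q'}=I_q$ at every observation. At the observations we therefore have $\hat\varphi_{q'}=\hat\varphi_q$ and $|\varphi_{q'}-\varphi_q|\lesssim(1+|\omega|)N^{-3}$. The means $PI_q$ and $P\varphi_q$ change by $O(N^{-3})$. These errors are smaller than every bound in Lemma \ref{lem:osc} and Proposition \ref{prop:main}, so it suffices to prove those results on $\mathcal G$.

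\begin{lemma}\label{lem:osc}
Let $\HH$ be $\G$ or $\G^*$. Uniformly in $q,q'\in\Qd$, with $t=|q-q'|+N^{-1/2}$,
\[
\HH I_q\prec1,\qquad \HH\varphi_q\prec1,\qquad
\HH(I_q-I_{q'})\prec t^{1/2},\qquad \HH(\varphi_q-\varphi_{q'})\prec t^{1/2-\gamma}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:max} and \eqref{eq:maxstar} it suffices to bound norms. The first two claims are then immediate. The first claim gives $\|I_q-I_{q'}\|_N^2=|P_N(I_q-I_{q'})|\prec t$, and the same bound holds under $P$. This proves the third. The fourth follows from \eqref{eq:holder} and
\[
|\varphi_q-\varphi_{q'}|\le C(1+|\omega|)|q-q'|+|\omega|\,|I_q-I_{q'}|. \qedhere
\]
\end{proof}

\section{Removing the First Stages}\label{app:main}

We need the usual Lasso rates, and only on the grid. They are proved in Appendix \ref{app:lasso}.

\begin{lemma}\label{lem:rates}
With probability tending to one, $\|\hat\omega-\omega\|_N\lesssim\lambda_R\sqrt{s_h}$ and, for all $q\in\mathcal G$,
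\[
\|\hat\beta_q-\beta_q\|_0\lesssim s_b,\qquad
\|\hat\beta_q-\beta_q\|_2+\|r_q\|_N+\|\partial r_q\|_N\lesssim\sqrt{s_bL/N}.
\]
\end{lemma}

\begin{proposition}\label{prop:main}
Under Assumptions \ref{a:model}--\ref{a:tacit}, uniformly in $q\in\Qd$,
\[
|P_N(\hat\varphi_q-\varphi_q)|+N^{-1/2}|\G^*(\hat\varphi_q-\varphi_q)|\prec\nu^{2-2\gamma}.
\]
\end{proposition}

\begin{proof}
For $q\in\mathcal G$, put $v=\hat\beta_q-\beta_q$, $u=b^\top\beta_q$, $w=b^\top v$ and
\[
\Delta=\hat m_0(\cdot,q)-m_0(\cdot,q)=\Lambda(u+w)-\Lambda(u)-r_q .
\]
By Lemma \ref{lem:rates} and Assumption \ref{a:logit}, $\|v\|_1\lesssim s_b\sqrt{L/N}$ and $\|w\|_\infty\le1$. Also, each of $w$, $\partial w$, $r_q$, $\partial r_q$ and $\hat\omega-\omega$ has empirical norm $\prec\nu$. Since $\partial u$ is bounded, so do $\Delta$ and $\partial\Delta$. Direct substitution gives
\begin{equation}\label{eq:identity}
\hat\varphi_q-\varphi_q=D\Delta-(\hat\omega-\omega)e_q+(\hat\omega-\omega)\Delta .
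\end{equation}
As $|\Delta|,|e_q|\le1$, \eqref{eq:holder} yields $\|\hat\varphi_q-\varphi_q\|_N\prec\nu^{1-2\gamma}$. The bootstrap term is now settled by \eqref{eq:maxstar}. It remains to average the three terms of \eqref{eq:identity}.

The last term has average $\prec\nu^2$ by the Cauchy--Schwarz inequality.

For the middle term, condition on $X_1,\dots,X_N$. Then $\hat\omega$ is fixed, and the values of $e_q$ are independent, centered and bounded. Lemma \ref{lem:max} gives
\[
P_N[(\hat\omega-\omega)e_q]\prec N^{-1/2}\|\hat\omega-\omega\|_N\prec\nu^2 .
\]

For the first term, let $R=\Lambda(u+w)-\Lambda(u)-\Lambda'(u)w$, so that
\begin{equation}\label{eq:taylor}
P_ND\Delta=\sum_jv_j\,P_ND\big(\Lambda'(u)b_j\big)-P_NDr_q+P_NDR .
\end{equation}
The functions $D(\Lambda'(u)b_j)$ and $Dr_q$ are nonrandom, and they have mean zero by \eqref{eq:ibp}. By \eqref{eq:holder}, their empirical and population norms are $\prec\zeta_N^{2\gamma}$ and $\prec\nu^{1-2\gamma}$, respectively. There are $(p_b+1)|\mathcal G|$ of them, a number whose logarithm is $O(L)$. By \eqref{eq:max} and $\zeta_N^2\le N/(s_bL)$, the first two terms of \eqref{eq:taylor} are
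\[
\prec\|v\|_1\zeta_N^{2\gamma}\sqrt{L/N}+\nu^{1-2\gamma}\sqrt{L/N}
\lesssim(s_bL/N)^{1-\gamma}+\nu^{2-2\gamma}\lesssim\nu^{2-2\gamma}.
\]
Finally, $|R|\le w^2$ and
\[
\partial R=\{\Lambda'(u+w)-\Lambda'(u)-\Lambda''(u)w\}\,\partial u+\{\Lambda'(u+w)-\Lambda'(u)\}\,\partial w .
\]
Hence $|DR|\lesssim|w|(|w|+|\partial w|+|\omega w|)$. The Cauchy--Schwarz inequality and \eqref{eq:holder} give $P_NDR\prec\nu\cdot\nu^{1-2\gamma}$.
\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}

Let $\Upsilon_N$ consist of $N+1$ equally spaced points spanning $\Upsilon$. For $\tau\in\Upsilon$, let $\tau^\circ$ be the nearest of them, and put $q^\circ=q_{\tau^\circ}$. Then $q_\tau-q^\circ=O(1/N)$. We expand everything around $q^\circ$, so that the leading terms form a finite vector. All statements below are uniform in $\tau$.

\subsection{Expansions Common to Both Theorems}

The first step is the classical argument of \citet{Bahadur}.

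\begin{lemma}\label{lem:quantile}
We have
\[
\sqrt N(\hat q_\tau-q^\circ)\approx-\frac{\G I_{q^\circ}}{f(q^\circ)},\qquad
\sqrt N(\hat q^*_\tau-q^\circ)\approx-\frac{(\G+\G^*)I_{q^\circ}}{f(q^\circ)} .
\]
In particular, both left sides are $\prec1$.
\end{lemma}

\begin{proof}
Let $F$ and $F_N$ be the population and empirical distribution functions of $Y$. Let $\tilde q$ be an order statistic of rank $N\tau^\circ+\sqrt Nz$, where $z\prec1$. On $\Qd$ we have $F_N-F\prec N^{-1/2}$ and $f\ge c$. For each small $\kappa>0$, the number $\tau^\circ+z/\sqrt N$ therefore lies strictly between the two values $F_N(q^\circ\pm N^{\kappa-1/2})$ with high probability. Thus $\tilde q-q^\circ\prec N^{-1/2}$. There are no ties in $\Qd$, so Lemma \ref{lem:osc} gives
\[
z=\sqrt N\{F_N(\tilde q)-F(q^\circ)\}\approx\G I_{q^\circ}+f(q^\circ)\sqrt N(\tilde q-q^\circ).
\]
For $\hat q_\tau$ we have $z=O(N^{-1/2})$. For $\hat q_\tau^*$, the definition of its rank gives
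\[
z=-\G^*I_{\hat q_\tau}+\sqrt N\bar\eta\{\tau-F_N(\hat q_\tau)\}+O(N^{-1/2})\approx-\G^*I_{q^\circ}. \qedhere
\]
\end{proof}

Put $h_0=1$ for Theorem \ref{thm:theta} and $h_0=h_1$ for Theorem \ref{thm:uqpe}. Since $d/(2+d)=1-2\gamma$, either rate condition gives $\nu^2\prec h_0^{-1/2}N^{-1/2-\gamma}$. Hence
\[
\sqrt{Nh_0}\,\nu^{2-2\gamma}\prec h_0^{\gamma/2}N^{-\gamma(1/2-\gamma)}\approx0 .
\]
Proposition \ref{prop:main} thus lets us replace $\hat\varphi$ by $\varphi$. Using \eqref{eq:weighted}, Lemmas \ref{lem:osc} and \ref{lem:quantile}, and the boundedness of $\vartheta'$, we obtain
\begin{equation}\label{eq:theta}
\begin{aligned}
\sqrt{Nh_0}\{\hat\theta(\tau)-\theta(\tau)\}&\approx\sqrt{h_0}\,\big[\G\varphi_{q^\circ}+\sqrt N\{\vartheta(\hat q_\tau)-\vartheta(q^\circ)\}\big],\\
\sqrt{Nh_0}\{\hat\theta^*(\tau)-\theta(\tau)\}&\approx\sqrt{h_0}\,\big[(\G+\G^*)\varphi_{q^\circ}+\sqrt N\{\vartheta(\hat q^*_\tau)-\vartheta(q^\circ)\}\big].
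\end{aligned}
\end{equation}
Both brackets are $\prec1$.

\subsection{From an Expansion to a Band}

We import two facts. Let $g_1,\dots,g_J$ have mean zero and variance one, and be bounded by $B$. Let $M$ be the maximum absolute coordinate of a centered Gaussian vector with the same covariances, and put $a_N=1+\E M\lesssim\sqrt{\log(2J)}$.
\begin{itemize}
\item[(G1)] Suppose $B^2\log^7(JN)=o(N)$. Then the Kolmogorov distance between $\max_j|\G g_j|$ and $M$ tends to zero. The distance between the $\PP^*$-law of $\max_j|\G^*g_j|$ and the law of $M$ tends to zero in probability \citep[Proposition 2.1 and Corollary 4.2]{CCK17}.
\item[(G2)] For every $\varepsilon>0$, $\sup_t\PP(|M-t|\le\varepsilon)\le4\varepsilon a_N$ \citep[Corollary 2.1]{CCKa}.
\end{itemize}

\begin{lemma}\label{lem:band}
Let $g_\tau$, $\tau\in\Upsilon_N$, be as above with $B\lesssim N^{1/4}$. Suppose that $\varepsilon_Na_N^2\to0$ and that, with probability tending to one,
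\[
\sup_\tau|T(\tau)-\G g_{\tau^\circ}|\le\varepsilon_N,\qquad
\PP^*\Big(\sup_\tau|T^*(\tau)-\G^*g_{\tau^\circ}|>\varepsilon_N\Big)\le\varepsilon_N .
\]
Compute $\hat\sigma$ and $\hat c$ from $T^*$ as in Section \ref{sec:boot}. Then $\PP(\sup_\tau|T(\tau)|/\hat\sigma(\tau)\le\hat c)\to1-\alpha$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon_N\ge N^{-1/5}$. Given the data, $\G^*g_\tau$ is exactly normal, with variance $P_Ng_\tau^2-(P_Ng_\tau)^2$. By Bernstein's inequality these variances are all $1+O(N^{-1/5})$ with probability tending to one. For $p=1/4$ and $p=3/4$, the conditional $p$-quantile of $T^*(\tau)$ is within $\varepsilon_N$ of a quantile of $\G^*g_{\tau^\circ}$ whose level is within $\varepsilon_N$ of $p$. Therefore
\begin{equation}\label{eq:se}
\sup_\tau|\hat\sigma(\tau)-1|=O_P(\varepsilon_N).
\end{equation}
By (G1), $\max_\tau|\G g_\tau|$ and $\max_\tau|\G^*g_\tau|$ are $O_P(a_N)$. They thus differ from $\sup_\tau|T|/\hat\sigma$ and $\sup_\tau|T^*|/\hat\sigma$ by $O_P(\varepsilon_Na_N)=o_P(1/a_N)$. By (G2), the conclusions of (G1) hold for these two suprema as well.

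The law of $M$ is continuous. For any small fixed $\varepsilon$, it follows that $\hat c$ lies between the $(1-\alpha\pm\varepsilon)$-quantiles of $M$ with probability tending to one. The probability in the lemma is then within $\varepsilon+o(1)$ of $1-\alpha$.
\end{proof}

The coverage event is unchanged if the estimation error and its bootstrap analogue are multiplied by the same positive function of $\tau$. We may therefore normalize them as we please.

\subsection{Proof of Theorem \ref{thm:uqpe}}

Write $K_1$ as a difference of two bounded nonincreasing functions, and write each of these as the integral of the indicators of its level sets. This represents $K_1$ as a mixture of indicators of half-lines $(-\infty,v]$ or $(-\infty,v)$, with $v$ bounded. The signed mixing measure $\mu$ is finite, and it has total mass zero because $K_1$ vanishes near $-\infty$. Thus
\[
k_q=h_1^{-1}\int(I_{q+h_1v}-I_q)\,d\mu,
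\]
with a left limit in place of $I_{q+h_1v}$ for an open half-line. The bounds of Lemma \ref{lem:osc} pass to left limits. For $\HH\in\{\G,\G^*\}$ and $\tilde q\in\{\hat q_\tau,\hat q^*_\tau\}$, they give
\[
\sqrt{h_1}\,\HH k_{q^\circ}\prec1,\qquad
\sqrt{h_1}\,\HH(k_{\tilde q}-k_{q^\circ})\prec(h_1\sqrt N)^{-1/2}\approx0,
\]
where we used $H<1/2$. Also $Pk_q=f(q)+O(h_1^2)$, and $\sqrt{Nh_1}\,h_1^2\approx0$ because $H>1/5$. Lastly, $f(\tilde q)-f(q_\tau)\prec N^{-1/2}$.

Multiplied by $\sqrt{Nh_1}$, the error of the denominator of $\widehat{UQPE}(\tau)$ is therefore $\approx\sqrt{h_1}\,\G k_{q^\circ}$. By \eqref{eq:weighted}, that of its bootstrap version is $\approx\sqrt{h_1}(\G+\G^*)k_{q^\circ}$. By \eqref{eq:theta}, the errors of both numerators are $\approx0$ on this scale. Expand the two ratios around $(\theta(\tau),f(q_\tau))$, where the second-order terms are $\prec(Nh_1)^{-1}$, and subtract one expansion from the other. This gives
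\begin{align*}
\sqrt{Nh_1}\{\widehat{UQPE}(\tau)-UQPE(\tau)\}&\approx\sqrt{h_1}\,\G\,\IF(\tau^\circ),\\
\sqrt{Nh_1}\{\widehat{UQPE}^*(\tau)-\widehat{UQPE}(\tau)\}&\approx\sqrt{h_1}\,\G^*\IF(\tau^\circ).
\end{align*}
Divide by $\{h_1\mathrm{Var}(\IF(\tau^\circ))\}^{1/2}\ge c$. Let $g_\tau$ be $\IF(\tau)$ standardized to mean zero and variance one, so that $\|g_\tau\|_\infty\lesssim h_1^{-1/2}\lesssim N^{1/4}$. Lemma \ref{lem:band} applies with $\varepsilon_N=N^{-\kappa}$ for a small $\kappa>0$, since $a_N^2\lesssim\log N$. \qed

\medskip
The function $h_1\mathrm{Var}(\IF(\tau))$ is Lipschitz in $\tau$. So \eqref{eq:se} proves, with a polynomial rate, the hypothesis on $\hat\sigma$ that SUZ impose. Any other standard error with a polynomially small relative error, such as a plug-in one, could be used in its place.

\subsection{Proof of Theorem \ref{thm:theta}}

The Dvoretzky--Kiefer--Wolfowitz inequality gives $\sup_q|\G I_q|=O_P(1)$. Kolmogorov's maximal inequality, applied to the multipliers ordered by $Y_i$, gives $\sup_q|\G^*I_q|=O_P(1)$. By Lemma \ref{lem:quantile}, $\hat q_\tau-q^\circ$ and $\hat q_\tau^*-q^\circ$ are uniformly $O_P(N^{-1/2})$. Equicontinuity of $\vartheta'$ now lets us linearize \eqref{eq:theta}. With
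\[
\IF^\theta(\tau)=\varphi_{q_\tau}-\theta(\tau)+\ell_\tau(\tau-I_{q_\tau}),\qquad \ell_\tau=\vartheta'(q_\tau)/f(q_\tau),
\]
we obtain
\[
\sqrt N(\hat\theta-\theta)(\tau)=\G\,\IF^\theta(\tau^\circ)+o_P(1),\qquad
\sqrt N(\hat\theta^*-\hat\theta)(\tau)=\G^*\IF^\theta(\tau^\circ)+o_P(1).
\]
Let $g_\tau$ be $\IF^\theta(\tau)$ divided by its standard deviation. We check three bounds.

First, conditioning on $X$ and using $P\omega=0$,
\[
\mathrm{Var}(\IF^\theta(\tau))\ge P[(\omega+\ell_\tau)^2m_0(1-m_0)]\ge cP\omega^2,
\]
which is bounded away from zero.

Second, Assumption \ref{a:riesz} gives $\|\bar\rho\|_2\lesssim\|h^\top\bar\rho\|_P\lesssim1$. Hence $\|\omega\|_\infty\lesssim1+\|\bar\rho\|_1\lesssim\sqrt{s_h}\lesssim N^{1/4}$, and $\|g_\tau\|_\infty\lesssim N^{1/4}$.

Third, $g_\tau$ is a combination, with bounded coefficients, of the centered $\varphi_{q_\tau}$ and $I_{q_\tau}$. As in Lemma \ref{lem:osc}, the maps $q\mapsto\varphi_q$ and $q\mapsto I_q$ are bounded and H\"older continuous of order $1/2-\gamma$ in $L^2(P)$. Dudley's bound for Gaussian processes on an interval gives $a_N=O(1)$.

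By Markov's inequality, the two remainders satisfy the hypothesis of Lemma \ref{lem:band} for some $\varepsilon_N\to0$. \qed

\section{The Lasso Rates}\label{app:lasso}

One deterministic lemma covers both penalized problems.

\begin{lemma}\label{lem:lasso}
Let $\|\cdot\|$ be a seminorm with $c\|v\|_2\le\|v\|\le C\|v\|_2$ for $\|v\|_0\le m$. Let $\|\beta\|_0\le s=o(m)$, $c\lambda\le\lambda_j\le C\lambda$ and $s\lambda=o(R)$, where $R=\infty$ is allowed. Suppose that $\mathcal L$ is convex and that, for $\|v\|_1\le R$,
\begin{equation}\label{eq:curv}
\mathcal L(\beta+v)-\mathcal L(\beta)\ge c\|v\|^2-C\sqrt s\lambda\|v\|-0.95\sum_j\lambda_j|v_j| .
\end{equation}
Then, for large $N$, the objective $\mathcal L(\beta')+\sum_j\lambda_j|\beta'_j|$ has a minimizer, and every minimizer $\tilde\beta$ satisfies $\|\tilde\beta-\beta\|\lesssim\sqrt s\lambda$ and $\|\tilde\beta-\beta\|_1\lesssim s\lambda$.
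\end{lemma}

\begin{proof}
Order the coordinates of any $v$ by decreasing magnitude, and cut them into blocks of size $m$. The blocks after the first have $\ell_2$ norms summing to at most $\|v\|_1/\sqrt m$. Applying the norm bounds to each block gives $\|v\|_2\lesssim\|v\|+\|v\|_1/\sqrt m$.

Let $\tilde\beta$ be any point at which the objective is no larger than at $\beta$. Put $v=t(\tilde\beta-\beta)$, with $t\le1$ as large as $\|v\|_1\le R$ permits. By convexity, $\beta+v$ is also such a point. Its penalty exceeds that of $\beta$ by at least $\sum_j\lambda_j|v_j|-2\sum_{j\in\Supp(\beta)}\lambda_j|v_j|$. So \eqref{eq:curv} gives
\[
\|v\|^2+\lambda\|v\|_1\lesssim\sqrt s\lambda(\|v\|+\|v\|_2)\lesssim\sqrt s\lambda\|v\|+\sqrt{s/m}\,\lambda\|v\|_1 .
\]
The last term can be absorbed on the left. Thus $\|v\|\lesssim\sqrt s\lambda$ and $\|v\|_1\lesssim s\lambda=o(R)$, which forces $t=1$. The sublevel set is bounded, so a minimizer exists.
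\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rates}]
All bounds below hold with probability tending to one.

\emph{Riesz representer.} Moving from $\bar\rho$ to $\bar\rho+v$ changes the unpenalized objective by
\[
\|h^\top v\|_N^2-2P_N[(\omega-h^\top\bar\rho)h^\top v]+2\sum_jv_jP_NDh_j .
\]
By \eqref{eq:ibp}, $\sqrt NP_NDh_j=\G\,\partial h_j+\G(\omega h_j)$. Assumption \ref{a:riesz}.1 and Lemma \ref{lem:max} bound this by $O_P(\sqrt{\log p_h})=o_P(\sqrt N\lambda_R)$, uniformly in $j$. By Markov's inequality, $\|\omega-h^\top\bar\rho\|_N=O_P(s_h^{-\xi})=o_P(\sqrt{s_h}\lambda_R)$. Lemma \ref{lem:lasso} with $R=\infty$ now gives the rate of $\hat\omega$.

\emph{Approximation errors.} Put $\lambda=\sqrt{2L/N}$, so that $\zeta_Ns_b\lambda\to0$. Bernstein's inequality with $x=5L$, applied to the bounded functions $r_q^2$ and $(\partial r_q)^2$, gives $\|r_q\|_N+\|\partial r_q\|_N\lesssim\sqrt{s_b}\lambda$ on $\mathcal G$.

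\emph{Logistic scores.} Condition on the regressors. Put $\sigma_{qj}^2=P_N[b_j^2m_0(1-m_0)]$, which lies in $[c,C]$. Take a coarse grid of $\lceil L\rceil+1$ equally spaced points spanning $\Qd$. At these points, Bernstein's inequality with $x=L+2\log L$ gives $|P_Nb_je_q|\le(1+o(1))\sigma_{qj}\lambda$ for all $j$.

For $q\in\mathcal G$, let $q'$ be the nearest coarse point. The average variance of $b_j(e_q-e_{q'})$ is $O(1/L)$. Bernstein's inequality with $x=5L$ bounds all these increments by $o(\lambda)$. As $\sigma_{qj}-\sigma_{q'j}=O(1/L)$,
\begin{equation}\label{eq:score}
|P_Nb_je_q|\le1.01\,\sigma_{qj}\lambda\qquad\text{for all $j$ and all $q\in\mathcal G$.}
\end{equation}

\emph{Loadings.} Bernstein's inequality with $x=5L$ also shows that $P_N[b_j^2e_q]$ and $P_N[b_j^2(1-2m_0)e_q]$ are uniformly $o(1)$. The initial loadings thus satisfy $\psi_{qj}^2=P_N[b_j^2m_0]+o(1)\ge\sigma_{qj}^2-o(1)$. Since $e_q^2=m_0(1-m_0)+(1-2m_0)e_q$, an updated loading satisfies $\psi_{qj}^2=\sigma_{qj}^2+o(1)$ whenever the preceding fit is uniformly consistent for $m_0$. All loadings are at most $\|b_j\|_N\le C$. Now $\lambda_L/N=(1.1+o(1))\lambda$. In both cases, \eqref{eq:score} shows that the weights $\lambda_j=\lambda_L\psi_{qj}/N$ are of order $\lambda$ and satisfy $|P_Nb_je_q|\le0.95\lambda_j$.

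\emph{Logistic Lasso.} By Assumption \ref{a:tacit}, $b^\top\beta_q$ is bounded. So for $\|v\|_1\le1/\zeta_N$,
\[
\mathcal L_q(\beta_q+v)-\mathcal L_q(\beta_q)\ge c\|b^\top v\|_N^2-P_N[(r_q+e_q)b^\top v].
\]
This implies \eqref{eq:curv}, and Lemma \ref{lem:lasso} applies. The function $g=m_0-\Lambda(b^\top\tilde\beta_q)$ therefore has $\|g\|_N\lesssim\sqrt{s_b}\lambda$ and $\|g\|_\infty=o(1)$. By induction, this covers every update of the loadings.

\emph{Post-Lasso.} The first-order conditions say that $|P_Nb_j(e_q+g)|\le\lambda_j$, with equality on $\Supp(\tilde\beta_q)$. On that support, $|P_Nb_jg|\ge0.05\lambda_j$. For any subset $S$ of it with $|S|\le m_N$, the upper eigenvalue bound gives
\[
|S|\lambda^2\lesssim\sum_{j\in S}(P_Nb_jg)^2\lesssim\|g\|_N^2\lesssim s_b\lambda^2 .
\]
Since $s_b=o(m_N)$, we conclude that $\|\tilde\beta_q\|_0\lesssim s_b$. The lower eigenvalue bound then gives $\|\tilde\beta_q-\beta_q\|_2\lesssim\sqrt{s_b}\lambda$.

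Let $v$ be supported in $\Supp(\tilde\beta_q)\cup S_1$, a set of size $O(s_b)$, with $\|v\|_1\le1/\zeta_N$. The first-order conditions give
\[
\mathcal L_q(\tilde\beta_q+v)-\mathcal L_q(\tilde\beta_q)\ge c\|v\|_2^2-C\sqrt{s_b}\lambda\|v\|_2 .
\]
For a large constant $C'$, the right side is positive on the sphere $\|v\|_2=C'\sqrt{s_b}\lambda$. On this sphere $\|v\|_1\lesssim s_b\lambda=o(1/\zeta_N)$, so the inequality applies. By convexity, $\hat\beta_q$ exists and $\hat\beta_q-\tilde\beta_q$ lies inside the sphere.
\end{proof}

\section{Why the Level of the Approximation Error Matters}\label{app:example}

This appendix is not used in the proofs above. It shows that Assumption \ref{a:tacit}(i) cannot simply be omitted.

Let the first regressor be standard logistic, so that $\omega=1-2\Lambda(x_1)$. Let the second be an independent random sign. Take $\Upsilon=[0.6,0.7]$ and
\[
b=(1+\Lambda(x_1),\ \sin x_1),\qquad m_0(x,q)=\Lambda(qb_1(x))+x_2a(q),\qquad h=(\omega+N^{-3/8}x_2,\ \sin x_1).
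\]
Here $a$ is smooth, compactly supported, positive on $\Qd$, and small enough in $C^1$ that $m_0(x,\cdot)$ is increasing. Choose $S_1=\{1\}$, $\lambda_R=N^{-1/2}\log N$, $H=0.21$ and a smooth kernel. With $\beta_q=(q,0)$, $\bar\rho=(1,0)$, $\xi=1$, $d=10$ and $m_N=N$, Assumptions 1--3, 5 and 6 of SUZ hold as printed. In particular $\partial r_q=0$. Also $\theta(\tau)>0$ on $\Upsilon$, so the variance condition holds.

Compare this procedure with the one that discards $x_2$ and uses $h=(\omega,\sin x_1)$. The proof of Theorem \ref{thm:uqpe} applies to the latter. The two procedures have the same $\hat m_0$, and $\hat m_0-\Lambda(qb_1)\prec N^{-1/2}$ uniformly by Lemma \ref{lem:rates}. Both have $\hat\rho-(1,0)\prec N^{-1/2}$, because each minimizes a strongly convex objective with a subgradient $\prec N^{-1/2}$ at $(1,0)$. Their versions of $\hat\omega$ thus differ by $N^{-3/8}x_2$, up to an error $\prec N^{-1/2}$.

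Since $P[x_2\{I_q-\Lambda(qb_1)\}]=a(q)$, \eqref{eq:max} and \eqref{eq:maxstar} show that $\hat\theta$ and $\hat\theta^*$ are both shifted by $-N^{-3/8}a(q_\tau)$, again up to an error $\prec N^{-1/2}$. Hence $\widehat{UQPE}^*-\widehat{UQPE}$ keeps its expansion. By \eqref{eq:se}, the hypothesis of SUZ on $\hat\sigma$ holds, and the band has width $\prec(Nh_1)^{-1/2}\lesssim N^{-0.395}$. Its center, however, is displaced by an amount of order $N^{-0.375}$. The coverage tends to zero.

\end{document}
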